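# Efficient Collaborative PAC Learning with a Shared Linear Representation of Any Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative PAC learning when $k$ players have different linear targets on $\mathbb F^d$ that lie in one unknown subspace of dimension $r$. Each player has an arbitrary distribution of its own. For every fixed $r$, we give a polynomial-time algorithm, over finite fields and the rationals, that learns all the targets from
$$O\big((dk^{1-1/r}+k\ln(k/\delta))/\epsilon\big)$$
noiseless samples. For $k=d$ and $r\ge2$, the overhead relative to a single player is $O(k^{1-1/r})$, compared with $k$ for learning separately. Over the reals, with bounded norms, a variant tolerates label noise of inverse-polynomial magnitude at the cost of a logarithmic factor. Over $\mathbb F_2$, the exponent $1-1/r$ is optimal among efficient algorithms, assuming that learning parity with noise in dimension $N$ is hard at noise rate $N^{-\beta}$ for every $\beta<1$.

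## 1 Introduction

Suppose that several laboratories record the same $d$ measurements on their specimens. Each wants to predict a different quantity, but all these quantities are linear functions of the same few hidden factors. The laboratories should be able to divide the cost of discovering the factors. However, they serve different populations, so a specimen that is typical in one laboratory may never appear in another.

Blum, Haghtalab, Procaccia and Qiao [8] showed that such differences between distributions cost little when there is a single target. Their measure is the *overhead*: the number of samples needed to serve all $k$ players, divided by the number needed for one. For one target and $k=d$, it is logarithmic in $k$, whatever the distributions.

The theory of multi-task learning allows different targets, most often through a shared linear representation. Its efficient algorithms rely on regular distributions or on bounds involving norms. Without such conditions, the representation need not be identifiable, and fitting it to the data contains low-rank matrix completion as a special case.

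We ask whether the two kinds of heterogeneity can be handled together. *If the targets share only a representation, and the distributions are arbitrary, how much can an efficient algorithm gain from collaboration?*

### 1.1 Overview of Results

Let $r$ be the dimension of the shared representation. We treat $r$ as a constant, since the running time is exponential in it.

Our main result, Theorem 3.1, is an efficient algorithm that uses $O((dk^{1-1/r}+k\ln(k/\delta))/\epsilon)$ noiseless samples. It needs no isotropy, incoherence, task diversity or bound on norms, and it visits each player once.

The theorem rests on a deterministic online learner that makes $O(dk^{1-1/r}+k)$ mistakes on any sequence of examples grouped by player. This mistake bound holds over every field. It also gives a guarantee for a fixed i.i.d. sample (Corollary 3.6).

The learner never recovers the hidden subspace $B$. It maintains an outer approximation of each exterior power of $B$, and predicts the label that would shrink these approximations least. Either a run of mistakes shrinks them substantially, or certain dimensions grow like the entries of Pascal's triangle. Such growth is impossible, because the $(r+1)$-st exterior power of $B$ is zero.

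Section 4 complements the algorithm with a short reduction from low-noise learning parity with noise (LPN). For $\mathbb F_2$, $k=d$, $r\ge2$ and constant $\delta$, the picture is as follows.

| Learners | Overhead |
|---|---|
| Unbounded running time | $O(\ln k)$ |
| Our efficient algorithm | $O(k^{1-1/r})$ |
| Any efficient algorithm, if LPN is hard at noise rate $N^{-\beta}$ | $\Omega(k^{\beta-1/r})$ |

Appendix D extends the algorithm to bounded real-valued regression with label noise of inverse-polynomial magnitude. We do not treat noise of constant magnitude, and we do not show that the exponent is optimal over the reals.

### 1.2 Related Work

The bounds of [8] were sharpened in [11, 21] and later extended to agnostic learning; see [26] and its references. These works compete with one function for all players.

Closest to our question is the work of Deng and Qiao [13], who allow a few distinct labeling functions. They give a sample-efficient learner and show that the associated empirical risk minimization is NP-hard. They obtain efficient learners when the marginals coincide or the class is "2-refutable". For linear functions, having $r$ distinct targets is a special case of our model, in which all $k$ targets may differ.

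The study of shared representations goes back to Baxter [6]. Statistical guarantees for the linear case appear in [10, 15], and efficient algorithms in [4, 12, 14, 22, 23, 25]. To our knowledge, each of these algorithms assumes regular marginals, takes $\Omega(d)$ samples per task, or has bounds polynomial in norm parameters. Under their assumptions they achieve smaller overhead than ours or tolerate much more noise.

Treating the maximal minors of a hidden matrix as independent unknowns is the support-minors method for MinRank [5]. Related linearizations appear in [2, 16]. Their analyses concern random or generic inputs. Weisz et al. [24] bound a planner's failures by counting dimensions in a tensor power. Our prediction rule is in the spirit of Littlestone's standard optimal algorithm [18]. The new ingredients are the passing of constraints from each exterior power to the one below, and the resulting analysis for arbitrary examples.

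## 2 Model

Let $\mathbb F$ be a field. Player $i\in[k]$ has a distribution $D_i$ over $\mathbb F^d$ and a target $w_i\in\mathbb F^d$. The instance has *rank $r$* if $B=\mathrm{span}(w_1,\dots,w_k)$ has dimension at most $r$. The learner knows $r$, but not $B$ or the distributions.

At each step the learner chooses a player $i$ and receives $(x,\langle w_i,x\rangle)$ with $x\sim D_i$. The error of a function $h:\mathbb F^d\to\mathbb F$ for player $i$ is
$$\mathrm{err}_{D_i}(h)=\Pr_{x\sim D_i}[h(x)\ne\langle w_i,x\rangle].$$
An algorithm $(\epsilon,\delta)$-*learns* if, with probability at least $1-\delta$, it outputs $h_1,\dots,h_k$ with $\mathrm{err}_{D_i}(h_i)\le\epsilon$ for all $i$. The outputs need not be linear. This is the personalized objective of [8].

The sample complexity is the worst-case total number of samples. For one player and constant $\delta$, the optimum is $\Theta(d/\epsilon)$.

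An algorithm is *efficient* if it runs, and its outputs can be evaluated, in time polynomial in $d$, $k$, $1/\epsilon$, $\ln(1/\delta)$ and the bit length of the examples. For finite fields of growing size we allow expected polynomial time.

**Exterior powers.** The space $\Lambda^j\mathbb F^n$ has dimension $\binom nj$, with basis $e_{i_1}\wedge\dots\wedge e_{i_j}$ for $i_1<\dots<i_j$. In particular $\Lambda^0\mathbb F^n=\mathbb F$, even for $n=0$. A matrix $X\in\mathbb F^{t\times d}$ acts linearly on exterior powers by
$$X(v_1\wedge\dots\wedge v_j)=Xv_1\wedge\dots\wedge Xv_j,$$
and as the identity on $\Lambda^0$. Thus $X(w\wedge Q)=Xw\wedge XQ$. We write $\Lambda^jB$ for the span of all wedge products of $j$ vectors of $B$. Since $\dim B\le r$, we have $\Lambda^{r+1}B=\{0\}$.

## 3 Sample Complexity Upper Bounds

**Theorem 3.1.** *Over every field, there is an $(\epsilon,\delta)$-learning algorithm for noiseless instances of rank $r$ that visits each player once and uses*
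$$O\left(\frac{r\,(dk^{1-1/r}+k)+k\ln(k/\delta)}{\epsilon}\right)$$
*samples. For fixed $r$, it is efficient over finite fields and over $\mathbb Q$.*

We obtain this from an online guarantee. In the *sequential setting*, an adversary presents any number of instances for player 1, then for player 2, and so on. The learner is told when the player changes. It predicts each label and then sees it.

**Theorem 3.2.** *In the sequential setting with noiseless targets of rank $r$, over any field, Algorithm 1 makes at most $42r(dk^{1-1/r}+k)$ mistakes.*

Appendix A derives Theorem 3.1 from Theorem 3.2.

### 3.1 The Algorithm

Suppose that $b_1,\dots,b_r$ is a basis of $B$, and let $P=b_1\wedge\dots\wedge b_r$. If one player's instances are the $n$ rows of $X$, with label vector $y$, then
$$y\wedge XP=0.$$
This gives about $\binom nr$ linear equations in the $\binom dr$ coordinates of $P$. If the equations of different players were independent, then $n\approx d/k^{1/r}$ examples per player would determine $P$.

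For arbitrary distributions the equations need not be independent, and their solutions need not restrict the next label at all. For example, the solutions may include $Q\wedge v$ for some fixed $Q$ and every $v$. We therefore track all the powers $\Lambda^jB$, and use what is known about each to constrain the one below.

**Algorithm 1.** Let $a=\lceil d/k^{1/r}\rceil$ and $m=6ra$. Initialize $L_j=\Lambda^j\mathbb F^d$ for $0\le j\le r$, and fix $L_{r+1}=\{0\}$. Keep a buffer $(X,y)$ of examples, which is emptied whenever the player changes. On an instance $x$:

1. Let $X'$ be $X$ with the row $x$ appended. For $c\in\mathbb F$, let $y_c$ be $y$ with $c$ appended. For $0\le j\le r$, define
$$L_j(c)=\{Q\in L_j:\ y_c\wedge X'Q\in X'L_{j+1}\},\qquad \ell_j(c)=\dim L_j-\dim L_j(c).$$
2. Predict a label $\hat c$ that minimizes
$$\Delta(c)=\sum_{j=0}^r \ell_j(c)/a^j,$$
breaking ties by a fixed rule.
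3. If the true label $c^*$ differs from $\hat c$, replace every $L_j$ by $L_j(c^*)$ simultaneously, and replace the buffer by $(X',y_{c^*})$. If the buffer now holds $m$ examples, empty it.

The state changes only on mistakes. Appendix B.2 shows how to carry out Step 2 efficiently.

### 3.2 The Mistake Bound

We first check that the updates never discard the truth.

**Lemma 3.3.** *At all times, $\Lambda^jB\subseteq L_j$ for $0\le j\le r+1$. In particular, $L_0=\mathbb F$.*

*Proof.* The inclusions hold initially, and the one for $j=r+1$ always holds. At an update, all buffered examples belong to one player $i$, so $y_{c^*}=X'w_i$. If $Q\in\Lambda^jB$, then $w_i\wedge Q\in\Lambda^{j+1}B\subseteq L_{j+1}$. Hence
$$y_{c^*}\wedge X'Q=X'(w_i\wedge Q)\in X'L_{j+1},$$
and $Q\in L_j(c^*)$. ∎

The next lemma is the main step. If two different labels both preserve most of $L_j$, then appending $x$ must enlarge the image of $L_{j+1}$.

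**Lemma 3.4.** *For any two labels $c\ne c'$ and any $0\le j\le r$,*
$$\dim X'L_{j+1}\ \ge\ \dim XL_{j+1}+\dim XL_j-\ell_j(c)-\ell_j(c').$$

*Proof.* Let $X$ have $t$ rows, and regard $\mathbb F^t$ as a subspace of $\mathbb F^{t+1}$. The space $K=L_j(c)\cap L_j(c')$ has codimension at most $\ell_j(c)+\ell_j(c')$ in $L_j$. Therefore
$$\dim XK\ge\dim XL_j-\ell_j(c)-\ell_j(c').$$

Let $Q\in K$. Both $y_c\wedge X'Q$ and $y_{c'}\wedge X'Q$ lie in $X'L_{j+1}$. Their difference is
$$(c-c')\,e_{t+1}\wedge X'Q=(c-c')\,e_{t+1}\wedge XQ,$$
because every term of $X'Q-XQ$ contains $e_{t+1}$. Hence $e_{t+1}\wedge XK\subseteq X'L_{j+1}$.

Deleting the last coordinate of $\mathbb F^{t+1}$ induces a map from $X'L_{j+1}$ onto $XL_{j+1}$. Its kernel contains $e_{t+1}\wedge XK$. This subspace has dimension $\dim XK$, since wedging with $e_{t+1}$ is injective on $\Lambda^j\mathbb F^t$. The lemma follows from rank–nullity. ∎

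Without its last two terms, the inequality of Lemma 3.4 is Pascal's rule. The following claim says how large those terms must be to keep level $r+1$ at zero. It is proved in Appendix B.1.

**Claim 3.5.** *Let $a,r$ be positive integers and $m=6ra$. Suppose that real numbers $s_j(t)$ and $\Delta_t\ge0$ satisfy $s_0(t)\ge1$ for all $t$, $s_j(0)\ge0$ for all $j$, $s_{r+1}(m)=0$, and*
$$s_{j+1}(t+1)\ \ge\ s_{j+1}(t)+s_j(t)-3a^{j+1}\Delta_t\qquad(0\le j\le r,\ 0\le t<m).\tag{1}$$
*Then $\sum_{t<m}\Delta_t\ge1/3$.*

*Proof of Theorem 3.2.* Call the period between two consecutive emptyings of the buffer a *phase*. A phase is *complete* if it contains $m$ mistakes. Each player has at most one incomplete phase.

Fix a complete phase. Let $s_j(t)$ be the value of $\dim XL_j$ after the first $t$ updates of the phase, taken before the buffer is emptied when $t=m$. Then $s_{r+1}(t)=0$, and $s_0(t)=1$ by Lemma 3.3.

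Let $\Delta_t$ be the value of $\Delta(c^*)$ at the $(t+1)$-st mistake. Since $\Delta(\hat c)\le\Delta(c^*)$, both $\ell_j(\hat c)$ and $\ell_j(c^*)$ are at most $a^j\Delta_t$. Applying Lemma 3.4 to $\hat c\neq c^*$ gives
$$\dim X'L_{j+1}\ge s_{j+1}(t)+s_j(t)-2a^j\Delta_t.$$
The update lowers $\dim L_{j+1}$, and hence $\dim X'L_{j+1}$, by at most $a^{j+1}\Delta_t$. This proves (1). By Claim 3.5, the values $\Delta(c^*)$ in the phase sum to at least $1/3$.

Now consider the nonnegative potential
$$\Phi=\sum_{j=1}^r\dim L_j/a^j.$$
Each mistake lowers $\Phi$ by exactly $\Delta(c^*)$, since $\ell_0(c^*)=0$. As $d/a\le k^{1/r}$, the initial value of $\Phi$ is
$$\sum_{j=1}^r\binom dj a^{-j}\le\sum_{j=1}^r\frac{k^{j/r}}{j!}\le2k.\tag{2}$$
There are therefore at most $6k$ complete phases, and at most $7km=42rak$ mistakes. Finally, $ak\le dk^{1-1/r}+k$. ∎

### 3.3 Learning from a Fixed Sample

Choosing whom to sample is what lets us serve every player. If only the average error matters, an ordinary i.i.d. sample suffices.

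**Corollary 3.6.** *Fix $r$, let $\mathbb F$ be finite or $\mathbb Q$, and let $M=\lceil42r(dk^{1-1/r}+k)\rceil$. Let the targets have rank $r$, and let $D$ be any distribution over $[k]\times\mathbb F^d$. From*
$$O\big((M\ln(M/\epsilon)+\ln(1/\delta))/\epsilon\big)$$
*noiseless i.i.d. examples, an efficient algorithm finds $h_1,\dots,h_k$ such that, with probability at least $1-\delta$,*
$$\Pr_{(i,x)\sim D}[h_i(x)\ne\langle w_i,x\rangle]\le\epsilon.$$

The proof is in Appendix B.3. When the instances are unit vectors, the corollary predicts the entries of any $k\times d$ matrix of rank $r$, under any distribution over entries.

## 4 Sample Complexity Lower Bounds

In this section $\mathbb F=\mathbb F_2$. There are at most $2^{r(d+k)}$ tuples of targets of rank $r$, so the halving algorithm [18] makes at most $r(d+k)$ mistakes. By Lemma A.1, a learner with unbounded time needs only $O((r(d+k)+k\ln(k/\delta))/\epsilon)$ samples. Any lower bound matching Theorem 3.1 must therefore be computational.

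**Assumption $\mathrm{LPN}_\beta$.** Let $s\in\mathbb F_2^N$ be uniform. Consider polynomially many samples $(z,\langle s,z\rangle+\xi)$, where the $z$ are uniform, the $\xi$ are Bernoulli with mean $N^{-\beta}$, and all are independent. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these samples from uniform ones.

The case $\beta=1/2$ underlies Alekhnovich's cryptosystem [1]. The assumption becomes stronger as $\beta$ grows. Noise rates as low as $\log^2N/N$ have been used in cryptography [9].

**Theorem 4.1.** *Fix $r\ge2$ and $\beta\in(0,1)$, and assume $\mathrm{LPN}_\beta$. Let $k=k(d)$ and $\epsilon=\epsilon(d)\le0.1$ be computable in time $\mathrm{poly}(d)$, with $k,1/\epsilon\le\mathrm{poly}(d)$. For all sufficiently large $d$, every efficient $(\epsilon,0.1)$-learning algorithm for rank $r$ over $\mathbb F_2$ uses more than*
$$\frac{d^\beta k^{1-1/r}+k}{10^5\,\epsilon}$$
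*samples.*

The proof uses *list oracles*. Each player has a list of $n$ labeled examples. Its oracle returns a uniformly random entry of the list with probability $8\epsilon$, and returns $(0,0)$ otherwise.

Say that an algorithm *fits the lists* if its outputs misclassify at most $kn/8$ of the entries. If the lists are labeled by targets of rank $r$, then an $(\epsilon,0.1)$-learner fits them with probability at least $0.9$. Random labels behave differently, as we prove in Appendix C.

**Lemma 4.2.** *Suppose that the $kn$ labels are uniform, mutually independent, and independent of the instances. An algorithm that makes at most $kn/(800\epsilon)$ oracle calls fits the lists with probability at most $0.55$.*

*Proof of Theorem 4.1.* First give every player the single instance $e_1$ with a random label. These lists always have rank at most one, so Lemma 4.2 shows that more than $k/(800\epsilon)$ samples are needed.

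Now put $N=d-r+1\ge d/2$ and
$$n=\lfloor N^\beta/(10k)^{1/r}\rfloor.$$
Then $d^\beta k^{-1/r}+1\le41\max\{n,1\}$. It thus suffices to rule out an efficient learner $\mathcal A$ that uses at most $kn/(800\epsilon)$ samples for infinitely many $d$ with $n\ge1$.

Take $kn$ tuples $(z,b_1,\dots,b_r)\in\mathbb F_2^{N+r}$. In the *random case* they are uniform. In the *planted case*, $z$ is uniform and $b_l=\langle s_l,z\rangle+\xi_l$, with independent secrets $s_1,\dots,s_r$ and independent noise of rate $N^{-\beta}$. Replacing the columns $b_l$ by uniform bits one at a time shows that, under $\mathrm{LPN}_\beta$, efficient algorithms distinguish the two cases with advantage $o(1)$.

Turn each tuple into the example
$$x=(z,\ b_1+b_2,\ \dots,\ b_1+b_r)\in\mathbb F_2^d,\qquad y=b_1.$$
Give $n$ examples to each player. Run $\mathcal A$ on the list oracles, enforcing its bounds on samples, running time and evaluation time. Accept if it fits the lists.

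In the random case the pairs $(x,y)$ are uniform. By Lemma 4.2, we accept with probability at most $0.55$.

In the planted case, let $v_1=(s_1,0)$ and $v_l=(s_l,e_{l-1})$ for $2\le l\le r$. Then $\langle v_l,x\rangle=y+\xi_l$ for every $l$. A player's list is therefore labeled exactly by some $v_l$, unless each of the $r$ noise sequences is nonzero on that list. This exception has probability at most
$$(nN^{-\beta})^r\le\frac1{10k}.$$
With probability at least $0.9$, all lists are thus labeled by targets from $\{v_1,\dots,v_r\}$, which have rank at most $r$. We accept with probability at least $0.81$. The advantage exceeds $1/4$, a contradiction. ∎

## A Proof of Theorem 3.1

We use a version of Littlestone's online-to-batch conversion [19] with a separate stopping time for each player.

**Lemma A.1.** *A deterministic learner that makes at most $M$ mistakes in the sequential setting yields an $(\epsilon,\delta)$-learning algorithm that uses at most $4(M+k\ln(k/\delta))/\epsilon+k$ samples.*

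*Proof.* Handle the players in order. For player $i$, feed fresh samples to the online learner, and let $\mu_n$ count its mistakes on the first $n$ of them. Stop at the first $n$ with
$$\epsilon n\ge4\big(\mu_n+\ln(k/\delta)\big).$$
Let $h_i$ be the plurality vote of the $n$ prediction functions used on these samples.

Minimality gives $n\le4(\mu_n+\ln(k/\delta))/\epsilon+1$. Summing over the players gives the sample bound.

Let $p_t$ be the error on $D_i$ of the $t$-th prediction function. A Bernoulli variable $Z$ with mean $p$ satisfies $\mathbb E e^{-Z}\le e^{-p/2}$. Hence
$$\exp\Big(\tfrac12\sum_{t\le n}p_t-\mu_n\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-\delta/k$ it never exceeds $k/\delta$. In that event, at the stopping time,
$$\sum_{t\le n}p_t\le2\big(\mu_n+\ln(k/\delta)\big)\le\epsilon n/2.$$

When the plurality is wrong, at least half of the votes are wrong. Thus $\mathrm{err}_{D_i}(h_i)\le\frac2n\sum_tp_t\le\epsilon$. A union bound over the players finishes the proof. ∎

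Lemma A.1 and Theorem 3.2 give the sample bound of Theorem 3.1. Efficiency follows from Appendix B.2. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Claim 3.5

The induction is similar to that of [8, Claim 3.5]. Write $T_t=\sum_{\tau<t}\Delta_\tau$. We show that, for $0\le j\le r+1$,
$$s_j(t)\ \ge\ \binom tj-3T_t\sum_{l=0}^{j-1}\binom tl a^{j-l}.\tag{3}$$
This holds for $t=0$ and for $j=0$ by assumption.

Suppose that (3) holds at time $t$. Add its instances for $j$ and $j+1$, apply Pascal's rule, and use (1). This gives
$$s_{j+1}(t+1)\ge\binom{t+1}{j+1}-3T_t\sum_{l=0}^{j}\binom{t+1}l a^{j+1-l}-3a^{j+1}\Delta_t.$$
The sum is at least its first term $a^{j+1}$, so (3) holds at time $t+1$.

For $l\le r$ we have
$$\binom m{l+1}\Big/\binom ml\ \ge\ \frac{m-r}{r+1}\ \ge\ 2a,$$
because $m=6ra\ge(2a+1)(r+1)$. Consequently
$$\sum_{l=0}^r\binom ml a^{r+1-l}\le\binom m{r+1}\sum_{l=0}^r2^{-(r+1-l)}\le\binom m{r+1}.$$
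Taking $t=m$ and $j=r+1$ in (3) yields $0\ge\binom m{r+1}(1-3T_m)$. Hence $T_m\ge1/3$. ∎

### B.2 Running Time of Algorithm 1

The buffer has at most $m\le6rd$ rows, so all spaces involved have dimension polynomial in $d$ for fixed $r$. The number $\ell_j(c)$ is the rank of the linear map
$$L_j\to\Lambda^{j+1}\mathbb F^{t+1}/X'L_{j+1},\qquad Q\mapsto y_c\wedge X'Q.$$
Its matrix has the form $A_j+cE_j$. Over a field of fixed size, we simply try every $c$.

Otherwise, use fraction-free elimination to compute the rank $\rho_j$ of $A_j+zE_j$ over $\mathbb F(z)$, together with a nonzero $\rho_j\times\rho_j$ minor $p_j(z)$. Take $p_j=1$ if $\rho_j=0$. Then $\ell_j(c)\le\rho_j$ for every $c$, with equality unless $p_j(c)=0$.

So $\Delta$ takes its maximum value at every $c$ that is not a root of some $p_j$. A minimizer can therefore be found among $0$ and the roots of $p_0,\dots,p_r$ in $\mathbb F$. These roots can be listed in expected polynomial time over finite fields [7], and in polynomial time over $\mathbb Q$ [17].

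Over $\mathbb Q$ we must also bound bit lengths. Store each space in reduced echelon form. Every value of $L_j$ is the solution space of a linear system that is computable in polynomial time from the mistaken examples and the earlier values of $L_{j+1}$. Downward induction from $L_{r+1}=\{0\}$ gives polynomial bit length for fixed $r$. ∎

### B.3 Proof of Corollary 3.6

We use sample compression [20]. Given $n$ examples, process the players in order. While Algorithm 1 misclassifies some example of the current player $i$, feed it that example. When none remains, let $h_i$ be its current prediction function.

By Theorem 3.2, at most $M$ examples are fed in total. The outputs are consistent with the whole sample, and are determined by the sequence of fed examples.

There are at most $(n+1)^M$ sequences of at most $M$ sample indices. For a fixed sequence, the resulting functions are independent of the remaining examples, of which there are at least $n-M$. The probability that some sequence yields consistent functions with error above $\epsilon$ is therefore at most
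$$(n+1)^Me^{-\epsilon(n-M)}.$$
This is at most $\delta$ for the stated sample size. ∎

## C Omitted Lower Bound Proofs

*Proof of Lemma 4.2.* Each call returns a list entry with probability $8\epsilon$. The expected number of revealed entries is thus at most $kn/100$. By Markov's inequality, with probability at least $0.9$, at least $0.9kn$ entries remain unrevealed.

Condition on all the instances, the random choices of the algorithm and the oracles, and the revealed labels. The outputs are then fixed, while the unrevealed labels are still independent and uniform. With conditional probability at least $1/2$, at least half of them are misclassified.

Hence, with probability at least $0.45$, there are at least $0.45kn>kn/8$ errors. ∎

## D Extension to the Non-realizable Setting

Dimensions are unstable under perturbation, but the analysis of Section 3 survives when they are replaced by log-determinants. Such potentials are familiar from online regression [3].

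Let $\mathbb F=\mathbb R$. The targets still span a space $B$ of dimension at most $r$, and now satisfy $\|w_i\|\le1$. Each $D_i$ is an arbitrary distribution over pairs $(x,y)$ with
$$\|x\|\le1,\qquad |y-\langle w_i,x\rangle|\le\sigma.$$
The noise may depend on $x$ in any way.

**Theorem D.1.** *For every fixed $r$ there is a constant $C_r$ such that the following holds in the setting above. If $\gamma\in(0,1)$ and $\sigma\le(\gamma/(2dk))^{C_r}$, then an algorithm using*
$$O\left(\frac{(dk^{1-1/r}+k)\ln(2dk/\gamma)+k\ln(k/\delta)}{\epsilon}\right)$$
*samples outputs, with probability at least $1-\delta$, functions $h_1,\dots,h_k$ with*
$$\Pr_{D_i}\big[\,|h_i(x)-\langle w_i,x\rangle|>\gamma\,\big]\le\epsilon\quad\text{for all }i.$$
*It performs $\mathrm{poly}(d,k,1/\gamma,1/\epsilon,\ln(1/\delta))$ arithmetic operations.*

*Proof.* Give exterior powers the Euclidean structure in which the standard basis is orthonormal. Write $X_j$ for the matrix by which $X$ acts on $\Lambda^j$. We use the standard bounds $\|v\wedge Q\|\le\|v\|\|Q\|$ for vectors $v$, and $\|X_j\|\le\|X\|^j$. A buffer has at most $m$ rows, so $\|X\|\le\sqrt m$.

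**Parameters.** Keep $a$ and $m$ from Algorithm 1. Let $U=\lceil C(dk/\gamma)^2\rceil$, where $C$ depends only on $r$, and set
$$\kappa_j=\frac{(\gamma/3)^j}{\sqrt{2(U+2)^{r+1}}},\qquad \sigma_0=\frac{\kappa_{r+1}}{2m^{(r+1)/2}},\qquad \lambda=\ln\Big(1+\frac{Um^{r+1}}{\kappa_{r+1}^2}\Big).$$
We have $1\le\lambda=O(\ln U)$ and $mk\le6rdk$. We can therefore choose $C$ so that $10mk\lambda<U$. Then choose $C_r$ so that the hypothesis implies $\sigma\le\sigma_0$.

Clip each label to $[-1,1]$ and round it to a grid in $[-1,1]$ of spacing at most $\sigma_0$. The resulting label $c^*$ is within $2\sigma_0\le\gamma/2$ of $\langle w_i,x\rangle$. Call a prediction $\hat c$ a *mistake* if $|\hat c-c^*|\ge\gamma/2$.

**The algorithm.** In place of $L_j$, keep a positive definite matrix $M_j$ on $\Lambda^j\mathbb R^d$, initially the identity, for $0\le j\le r$. Define
$$S_j(X)=I+\kappa_j^{-2}X_jM_j^{-1}X_j^\top\quad(j\le r),\qquad S_{r+1}(X)=I.$$
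For a candidate label $c$, let $A_c$ be the map $Q\mapsto y_c\wedge X'Q$ on $\Lambda^j\mathbb R^d$, and put
$$H_j(c)=\kappa_{j+1}^{-2}A_c^\top S_{j+1}(X')^{-1}A_c,\qquad \ell_j(c)=\ln\frac{\det(M_j+H_j(c))}{\det M_j}.$$
Predict the grid point minimizing $\Delta(c)=\sum_{j=0}^r\ell_j(c)/a^j$. On a mistake, add $H_j(c^*)$ to every $M_j$ simultaneously, and handle the buffer as in Algorithm 1. The grid has polynomial size, so each step takes polynomially many operations.

We analyze the run up to its $U$-th mistake, and show that this mistake never occurs.

**The analogue of Lemma 3.3.** For $j\le r$, let $\beta_j$ be the largest value of $Q^\top M_jQ$ during this run, over unit vectors $Q\in\Lambda^jB$. Set $\beta_j=0$ if there is no such vector, and set $\beta_{r+1}=0$.

At an update, $y_{c^*}=X'w_i+\xi$ with $\|\xi\|\le2\sigma_0\sqrt m$. For a unit vector $Q\in\Lambda^jB$,
$$A_{c^*}Q=X'(w_i\wedge Q)+\xi\wedge X'Q,\qquad \|\xi\wedge X'Q\|\le2\sigma_0m^{(r+1)/2}\le\kappa_{j+1}.$$
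For $M\succ0$, recall the least-squares identity
$$z^\top(\kappa^2I+GM^{-1}G^\top)^{-1}z=\min_{z=GP+\nu}\big(P^\top MP+\|\nu\|^2/\kappa^2\big).$$
Taking $P=w_i\wedge Q$ gives $Q^\top H_j(c^*)Q\le\beta_{j+1}+1$ for $j<r$. For $j=r$ the same bound holds directly, because $w_i\wedge Q=0$.

Hence $\beta_j\le1+U(\beta_{j+1}+1)$, which implies $\beta_0\le(U+2)^{r+1}$. Since $M_0$ is a scalar bounded by $\beta_0$, we always have
$$\ln\det S_0(X)\ge\ln3\ge1.\tag{4}$$

**The analogue of Lemma 3.4.** Let $|c-c'|\ge\gamma/2$, and let $X$ have $t$ rows. Use the orthogonal decomposition
$$\Lambda^{j+1}\mathbb R^{t+1}=\Lambda^{j+1}\mathbb R^t\ \oplus\ e_{t+1}\wedge\Lambda^j\mathbb R^t,$$
and identify the second summand with $\Lambda^j\mathbb R^t$. The first diagonal block of $S_{j+1}(X')$ is $S_{j+1}(X)$. Let $R$ be its Schur complement. Then $R^{-1}$ is the second diagonal block of $S_{j+1}(X')^{-1}\preceq I$, so $R\succeq I$. Moreover,
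$$\ln\det R=\ln\det S_{j+1}(X')-\ln\det S_{j+1}(X).$$

We have $(A_c-A_{c'})Q=(c-c')\,e_{t+1}\wedge XQ$. Every positive semidefinite quadratic form $q$ satisfies $q(u)+q(v)\ge q(u-v)/2$. Therefore
$$H_j(c)+H_j(c')\ \succeq\ \frac{\gamma^2}{8\kappa_{j+1}^2}X_j^\top R^{-1}X_j\ \succeq\ \kappa_j^{-2}X_j^\top R^{-1}X_j.$$

For $H'\succeq0$, the increment $\ln\det(M+H')-\ln\det M$ is nonincreasing in $M$ in the semidefinite order. Together with Sylvester's determinant identity, this gives
$$\begin{aligned}\ell_j(c)+\ell_j(c')&\ge\ln\det\big(M_j+H_j(c)+H_j(c')\big)-\ln\det M_j\\&\ge\ln\det\big(R+\kappa_j^{-2}X_jM_j^{-1}X_j^\top\big)-\ln\det R\\&\ge\ln\det S_j(X)-\ln\det R.\end{aligned}\tag{5}$$
This is Lemma 3.4 with $\ln\det S_j(X)$ in place of $\dim XL_j$.

**Counting mistakes.** For $j\le r$,
$$\ln\det S_j(X')=\ln\det\big(M_j+\kappa_j^{-2}X_j'^{\top}X_j'\big)-\ln\det M_j.$$
An update can only increase the first term, so it lowers $\ln\det S_j(X')$ by at most $\ell_j(c^*)$.

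In a complete phase, let $s_j(t)$ be the value of $\ln\det S_j(X)$ after $t$ updates, where an empty matrix has determinant 1. The last observation and (5) give (1), exactly as in Theorem 3.2. By (4), the remaining hypotheses of Claim 3.5 hold too. The values $\Delta(c^*)$ in a complete phase thus sum to at least $1/3$.

On the other hand, $\|H_j(c^*)\|\le m^{r+1}/\kappa_{r+1}^2$, so $\ln\det M_j\le\binom dj\lambda$ throughout. By (2), all the values $\Delta(c^*)$ together sum to at most $(1+2k)\lambda\le3k\lambda$.

There are therefore at most $9k\lambda$ complete phases, and the number of mistakes is at most
$$m(k+9k\lambda)\le10mk\lambda<U.$$
So the $U$-th mistake never occurs, and the whole run has $O((dk^{1-1/r}+k)\ln(2dk/\gamma))$ mistakes.

Finally, apply the proof of Lemma A.1 with the median in place of the plurality. If the median is at distance at least $\gamma/2$ from $c^*$, then so are at least half of the predictions. Hence, with probability at least $1-\delta$,
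$$\Pr_{D_i}\big[\,|h_i(x)-c^*|\ge\gamma/2\,\big]\le\epsilon\quad\text{for every }i.$$
Since $|c^*-\langle w_i,x\rangle|\le\gamma/2$, the theorem follows. ∎
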